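# Damped MISSION: Provable Feature Selection using a Single Count-Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

A large linear model becomes interpretable once it is reduced to a few features. With billions of candidates, this selection must be made without storing a weight for each one. The MISSION algorithm of Aghazadeh et al. (2018) accumulates gradients in a Count-Sketch and reads off the top $k$ weights. Its convergence theorem covers only full gradients and Gaussian data, assumes that the sketch always encodes a nearly sparse vector, and leaves two additive errors unspecified. In this paper we remove these restrictions, using only a damping step that its authors proposed as a heuristic. On $n\gtrsim k\log p$ Gaussian samples in dimension $p$, one sketch with $m\gtrsim(1+p/n)k\log p$ counters, drawn once and queried after every update, gives geometric convergence to error $O(\sigma\sqrt{(1+p/m)k\log p/n})$. This holds with full gradients and with one sample per step. A deeper sketch gives geometric convergence for every design that satisfies a restricted eigenvalue condition. We also prove that the one-step contraction bound is optimal up to a constant, and that the algorithm can fail without damping.

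## 1 Introduction

Models built on $n$-grams, click tokens or DNA substrings involve an enormous number $p$ of features, of which only $k\ll p$ may matter. Finding them is difficult when a vector of $p$ weights does not fit in memory. Feature hashing (Weinberger et al., 2009) shrinks this vector but forgets which feature is which. Iterative hard thresholding keeps the identities but discards all evidence about features outside the current top $k$.

MISSION (Aghazadeh et al., 2018) keeps both. It adds every gradient to a Count-Sketch with $m$ counters and takes the $k$ heaviest coordinates as the next iterate $\beta^t$. For Gaussian data, full gradients, $n\gtrsim k\log p$ and $m\gtrsim k\log^2p$, the main theorem of that paper states that

$$\|\beta^{t+1}-\beta^*\|_2\le 2\rho_0\|\beta^t-\beta^*\|_2+O\big(\sigma\sqrt{k\log p/n}\big)+2\varepsilon_1+3\varepsilon_2, \tag{1}$$

where $\beta^*$ is the true vector, $\sigma$ is the noise level and $\rho_0<1/2$. The term $\varepsilon_1$ comes from a *hashing assumption*: every state of the table is the sketch of a vector within $\varepsilon_1$ of a $k$-sparse one. The term $\varepsilon_2$ is a decoding error, which is treated as a constant. The authors leave open the status of the assumption and the analysis of stochastic gradient descent (SGD), the version used in practice.

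The main obstacle is feedback. The usual Count-Sketch guarantee concerns a vector chosen independently of the hash functions, whereas each gradient in MISSION depends on earlier answers of the same sketch. Sketches can be broken by such adaptive inputs (Hardt & Woodruff, 2013; Cohen et al., 2022). Keeping a fresh copy for every query multiplies the memory by the number of queries, and MISSION makes a query after every sample.

**Contributions:** We show that one sketch suffices for the entire run.

- In the Gaussian model, Theorem 1 replaces (1) by $\|\beta^{t+1}-\beta^*\|_2\le\rho\|\beta^t-\beta^*\|_2+\rho\sigma$, with an explicit $\rho$ and no hashing assumption. It also proves geometric convergence of single-sample SGD. Recovery is exact in the limit when there is no noise, and three hash functions can suffice.
- Theorem 2 treats arbitrary designs with a restricted eigenvalue condition, arbitrary noise and any condition number.
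- Theorem 3 shows that our $\rho$ is optimal up to a constant. In particular, $k\log^2p$ counters are in general too few for (1) to hold with small additive terms. It also shows that SGD does not remove the need to clean the table, contrary to a suggestion of Aghazadeh et al.

## 2 Review: The Count-Sketch Algorithm

A Count-Sketch (Charikar et al., 2002) has $d$ rows of $\omega$ buckets, for a total of $m=d\omega$ counters. Row $r$ has a hash function $h_r:[p]\to[\omega]$ and a sign function $s_r:[p]\to\{\pm1\}$. We take all their values to be uniform, mutually independent, and independent of the data. The depth $d=2q-1$ is odd.

The sketch of $v\in\mathbb R^p$ and the query of a table $\mathcal S\in\mathbb R^m$ are

$$(\psi v)_{r,b}=\sum_{j:\,h_r(j)=b}s_r(j)v_j,\qquad Q(\mathcal S)_j=\operatorname*{median}_{r\in[d]}\ s_r(j)\,\mathcal S_{r,h_r(j)}.$$

For a fixed $v$ and $d\gtrsim\log p$, each coordinate of $Q(\psi v)$ is within $O(\|v\|_2/\sqrt\omega)$ of its true value with high probability. We will need guarantees that hold for many vectors at once.

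## 3 Problem Formulation

We observe $y=X\beta^*+w$, where $X\in\mathbb R^{n\times p}$ has rows $X_i$ and $\beta^*$ is a fixed vector with at most $k\le p/2$ nonzero entries. Write

$$G=X^TX/n,\qquad \nu=X^Tw/n,\qquad \hat\sigma^2=\|w\|_2^2/n.$$

The negative gradient of the least-squares loss is $g(\beta)=X^T(y-X\beta)/n=\nu-G(\beta-\beta^*)$. In the *Gaussian model*, $X$ has independent $\mathcal N(0,1)$ entries and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$.

The operator $H_k$ keeps the $k$ entries of largest magnitude, and $\|v\|_{(s)}$ is the $\ell_2$ norm of the $s$ largest entries of $v$. We fix $\delta\in(0,1/2)$ and put $\ell=\log(p/\delta)$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may change from line to line.

### 3.1 Sketching and Thresholding Algorithms

Steinhardt & Duchi (2015) combine a Count-Sketch with $\ell_1$-regularized dual averaging and obtain a polynomial rate for identity covariance. They also show that, in one pass, the product of samples and memory must grow like $kp$. The Weight-Median Sketch (Tai et al., 2018) approximates a regularized solution with error proportional to its $\ell_1$ norm. FetchSGD (Rothchild et al., 2020) accumulates gradients in a sketch, and its analysis assumes that they contain heavy coordinates. BEAR (Aghazadeh et al., 2020), a successor of MISSION, has an $O(1/t)$ guarantee when every minibatch Hessian is positive definite. This excludes least squares with fewer than $p$ rows per batch. We know of no earlier proof of geometric convergence to $\beta^*$ for top-$k$ iterations driven by one median-decoded sketch of the gradients.

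Without a sketch, much more is known. Hard thresholding converges geometrically under restricted isometry (Blumensath & Davies, 2009), and for any restricted condition number if it keeps extra coordinates (Jain et al., 2014). Frank–Wolfe methods converge geometrically with updates no denser than the solution (Allen-Zhu et al., 2017; Garber, 2025). With a lossless table, the iteration below is essentially such a method, applied to the moving average of the iterates. Our contribution is the control of the reused sketch.

## 4 The Damped MISSION Algorithm

Aghazadeh et al. stabilize their lossless-sketch simulations by multiplying the weights outside the top $k$ by a factor $\gamma$. They observe that linearity allows the same step in a Count-Sketch. We analyze this version with a constant $\gamma$.

> **Algorithm 1: Damped MISSION**
>
> **Initialize:** draw $\psi$ once; set $\mathcal S^0=0$ and $\beta^0=0$.
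>
> **For** $t=0,1,2,\dots$
> 1. Take $g_t=g(\beta^t)$ (full gradient), or $g_t=X_i(y_i-\langle X_i,\beta^t\rangle)$ for a fresh uniform $i\in[n]$ (SGD).
> 2. Set $\mathcal S^{t+1}=\psi\beta^t+\gamma(\mathcal S^t-\psi\beta^t)+\eta\,\psi g_t$.
> 3. Set $\beta^{t+1}=H_k(Q(\mathcal S^{t+1}))$.

The choice $\gamma=1$ is undamped MISSION. The choice $\gamma=0$ cleans the table completely at each step.

**Damping Isolates the Feedback:** For $\gamma<1$, put $\lambda=1-\gamma$, $\alpha=\eta/\lambda$, $A=\alpha G-I$ and $e_t=\beta^t-\beta^*$. Since $\lambda\beta^t+\eta g(\beta^t)=\lambda(\beta^*-Ae_t+\alpha\nu)$, induction gives

$$\mathcal S^t=\psi\big((1-\gamma^t)\beta^*+v_t\big),\qquad v_t=-A\bar e_t+(1-\gamma^t)\alpha\nu+M_t, \tag{2}$$

where

$$\bar e_t=\lambda\sum_{s<t}\gamma^{t-1-s}e_s,\qquad M_t=\eta\sum_{s<t}\gamma^{t-1-s}\big(g_s-g(\beta^s)\big).$$

The signal in (2) has a support that was fixed before hashing. The feedback enters only through an average of $2k$-sparse vectors and a sum of martingale differences. Although the median is nonlinear, we will bound its error by a *seminorm* of $v_t$. Such a bound passes to averages, however many queries have been made.

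**Stochastic Gradients:** The admissible step size depends on

$$V=k\log(p+m)\max_i\big(\|X_i\|_\infty^2+\|\psi X_i\|_\infty^2\big).$$

For full gradients we set $V=0$. Expectations in Theorems 1 and 2 are over the sampled row indices only, and can be dropped for full gradients.

## 5 Convergence Guarantees

All proofs are in the appendix.

### 5.1 Gaussian Designs

**Theorem 1.** *In the Gaussian model, suppose that $3\le d\le3\ell$, that $Ck(p/\delta)^{3/(d+1)}\le\omega\le p$, and that*

$$\rho:=C\sqrt{\frac{k\ell}{n}\Big(\frac pm+\frac\ell d\Big)}\le\frac14.$$

*With probability at least $1-\delta$ over $X$, $w$ and $\psi$, we have $V\le Ck\ell(p/\omega+\ell)\log(np/\delta)$ and the following holds. For every $\eta\in(0,1]$ with $\eta V\le c$, Algorithm 1 with $\gamma=1-\eta$ satisfies, for all $t$,*

$$\mathbb E\|\beta^t-\beta^*\|_2^2\le C(1-\eta/2)^t\|\beta^*\|_2^2+C(\rho^2+\eta V)\sigma^2. \tag{3}$$

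*With full gradients and $\eta=1$, it also satisfies, for all $t$,*

$$\|\beta^{t+1}-\beta^*\|_2\le\rho\|\beta^t-\beta^*\|_2+\rho\sigma. \tag{4}$$

When $d\ge\ell$, the lower bound on the width is just $\omega\ge Ck$. Geometric convergence then needs $n\ge Ck\ell$ and $m\ge C(1+p/n)k\ell$. SGD halves the error bound every $\tilde O(k(1+p/m))$ steps until it reaches the noise term. Taking $\eta V\le c\rho^2$ makes that term of the same order as for full gradients.

The original implementation uses three hash functions. Theorem 1 allows this once $\omega\ge Ck(p/\delta)^{3/4}$. For fixed $\delta$ and $n\le p^{1/4}$, that requirement costs no more memory, up to a constant, than $\rho\le1/4$ already does.

### 5.2 Correlated and Attenuated Features

Now let $X$ and $w$ be deterministic. We assume a restricted eigenvalue condition of the kind used for the Lasso (Bickel et al., 2009): for some $\mu>0$,

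$$v^TGv\le L\|v\|_2^2\ \text{ if }\|v\|_0\le2k,\qquad v^TGv\ge\mu\|v\|_2^2\ \text{ if }\|v\|_1\le8\sqrt k\|v\|_2. \tag{5}$$

Let $\kappa=L/\mu$, and let $\Lambda$ be the largest eigenvalue of $G$. We track the moving average of the squared errors,

$$D_t=\lambda\sum_{s<t}\gamma^{t-1-s}\|\beta^s-\beta^*\|_2^2.$$

**Theorem 2.** *Assume (5), $d\ge C\kappa\sqrt k\,\ell$ and $\omega\ge Ck\kappa\Lambda/\mu$. With probability at least $1-\delta$ over $\psi$, the following holds. For every $0<\eta\le c/(L+\kappa V)$, Algorithm 1 with $\gamma=1-\eta\mu$ satisfies, for all $t$,*

$$\mathbb E D_t\le C\Big(1-\frac{\eta\mu}2\Big)^t\|\beta^*\|_2^2+CF,\qquad F=\frac{\|\nu\|_{(2k)}^2+\frac k\omega\|\nu\|_2^2+\eta\mu V\hat\sigma^2}{\mu^2}.$$

The three terms of $F$ are the usual statistical error, the noise hashed in from other features, and the sampling noise. All vanish when $w=0$. Since $\|e_t\|_2^2\le D_{t+1}/\lambda$, the iterates themselves then converge geometrically to $\beta^*$.

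Sparse data are a favorable case. If each row has at most $s$ nonzero entries, Cauchy–Schwarz gives $v^TGv\le s\sum_jG_{jj}v_j^2$, so $\Lambda\le sL$. Hence $O(\kappa^3sk^{3/2}\ell)$ counters suffice, and $p$ appears only through its logarithm.

### 5.3 Necessity of the Count-Sketch Memory and of Damping

**Theorem 3.** *Consider the Gaussian model.*

*(a) Let $p\ge Ck$ and $m\le p/8$. Let $\psi:\mathbb R^p\to\mathbb R^m$ be any random linear map independent of the data. Suppose that, for every $k$-sparse unit vector $\beta^*$, an estimator computed from $\psi$ and $\psi g(0)$ is within $1/2$ of $\beta^*$ with probability at least $1/2$. Then*

$$nm\ge c(1+\sigma^2)\,kp\log(p/k).$$

*(b) Let $\sigma>0$, $n\ge C\ell$ and $\min(\omega,p/\ell)\ge Cdn$. Run Algorithm 1 with $\gamma=1$ and any $\eta>0$, using full gradients or SGD. With probability at least $1-\delta$,*

$$\limsup_{t\to\infty}\|\beta^t-\beta^*\|_2\ge c\,\sigma\sqrt{n/(k\ell)}.$$

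Part (a) applies to the first iterate. Suppose that some sketch and decoder satisfy (4) with a coefficient $\rho'\le1/4$ for all $\beta^*$ and $\sigma$. Choosing $1+\sigma=1/(2\rho')$ gives $\rho'^2\ge ckp\log(p/k)/(nm)$. Thus (4) is optimal up to a constant when $k\le p^{0.9}$, $m\le p/8$, $d\ge\ell$ and $\delta$ is fixed.

Similarly, take $\sigma=0$, $2\rho_0=1/4$ and $nm\ll kp\log(p/k)$. Then (1) can hold for all unit $\beta^*$ only if $2\varepsilon_1+3\varepsilon_2>1/4$.

Part (b) shows that the long-run error without damping is far above the rate in (1). The lower bound even grows with $n$.

## 6 Implementation Details and Discussion

**Computational Model:** We count real-valued counters and treat the hash functions as random oracles. The top-$k$ query is exact. It can be computed by scanning the coordinates with a heap in $O(k+d)$ extra words. Our results do not cover the shortcut of querying only the features present in the current sample.

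**Depth for General Designs:** The factor $\sqrt k$ in Theorem 2 comes from a real weakness of the median. Suppose each of the $d\le k$ buckets of an index $j$ contains $\lfloor k/d\rfloor$ indices that meet $j$ in no other row, as is typical when buckets are heavily loaded. Give each such index $i$ from row $r$ the value $s_r(i)s_r(j)/\sqrt k$. The resulting $v$ is $k$-sparse, with $\|v\|_2\le1$ and $v_j=0$, yet $Q(\psi v)_j\ge\sqrt k/(2d)$.

A guarantee for all sparse vectors therefore needs $d\gtrsim\sqrt k$ in this regime. Theorem 1 avoids this because $A=G-I$ has mean zero, so the randomness of the data supplies the uniformity.

## 7 Conclusion and Future Work

Damped MISSION converges geometrically from a single Count-Sketch, with full or stochastic gradients and no assumption on the contents of the table. For Gaussian data, its one-step guarantee is the best that any linear sketch of the gradient allows, up to a constant.

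We do not know whether the memory bound in Theorem 2 is optimal, since the iterates may never meet the bad vectors of Section 6. The logistic loss also remains open, because (2) uses the linearity of the gradient.

## 8 Appendix

We first bound the decoding error by two seminorms. We then estimate these seminorms and use the estimates to prove the theorems.

Let $\mathcal I$ be the support of $\beta^*$. A *slot* is a pair $(r,j)\in[d]\times[p]$, and its bucket is $(r,h_r(j))$. The slot is *clean* if its bucket contains no index of $\mathcal I\setminus\{j\}$. For $J\subseteq[p]$, let $\psi_J$ consist of the rows of the matrix $\psi$ whose buckets contain an index of $J$. There are at most $d|J|$ such rows.

The collision error of a slot is $c_{rj}(v)=s_r(j)(\psi v)_{r,h_r(j)}-v_j$. Define the seminorm

$$\|v\|_\psi=\frac{12}d\max_{P,u}\sum_{(r,j)\in P}u_j|c_{rj}(v)|,$$

where $P$ ranges over sets of slots with pairwise distinct buckets, and $u$ over nonnegative $2k$-sparse unit vectors.

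The first two lemmas analyze the median through expansion, an idea used for $\ell_1$ recovery by Berinde et al. (2008).

**Lemma 1.** *Let $\omega\ge Ck(p/\delta)^{3/(d+1)}$. With probability at least $1-\delta/4$, for every $J$ with $|J|\le2k$ and every choice of $q$ slots for each $j\in J$, the chosen clean slots cover at least $q|J|/3$ distinct buckets.*

*Proof.* Put $x=(3k/\omega)^{2q/3}$. The hypothesis gives $8^qpx\le\delta/16$.

A given $j\in\mathcal I$ has at least $2q/3$ unclean slots with probability at most $2^dx$. Outside these events, any $q$ slots of any $j\in\mathcal I$ include at least $q/3$ clean ones. Such a clean slot shares its bucket with no other clean slot, because the bucket contains $j$. It therefore remains to treat sets $J$ disjoint from $\mathcal I$.

Fix such a set, of size $i$, and a choice of slots. Reveal the hash values of $\mathcal I$, and then those of the $qi$ chosen slots one at a time. Each lands in an already occupied bucket with conditional probability at most $3k/\omega$. Those that do not are clean and have distinct buckets. The probability that at least $2qi/3$ land in occupied buckets is at most $2^{qi}x^i$.

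There are at most $(2^dp)^i$ choices of $J$ and its slots. The total failure probability is at most $k2^dx+\sum_{i\ge1}(8^qpx)^i\le\delta/4$. ∎

**Lemma 2.** *On the event of Lemma 1, for every $b$ supported on $\mathcal I$ and every $v\in\mathbb R^p$,*

$$\|Q(\psi(b+v))-b\|_{(2k)}\le\sqrt{3/q}\,\max_{|J|=2k}\|\psi_Jv\|_2. \tag{6}$$

*If $d\ge5$, then also*

$$\|Q(\psi(b+v))-b-v\|_{(2k)}\le\|v\|_\psi. \tag{7}$$

*Proof.* Fix $J$ of size $2k$ and put $\Delta_j=|Q(\psi(b+v))_j-b_j|$. At least $q$ of the $d$ row estimates of coordinate $j$ are at distance at least $\Delta_j$ from $b_j$. Choose $q$ such slots. If a chosen slot is clean, the entry of $\psi v$ in its bucket has magnitude at least $\Delta_j$.

For $x>0$, apply Lemma 1 to $J_x=\{j\in J:\Delta_j^2>x\}$. It shows that at least $q|J_x|/3$ entries of $\psi_Jv$ have square larger than $x$. Integrating over $x$ gives $\|\psi_Jv\|_2^2\ge\frac q3\sum_{j\in J}\Delta_j^2$, which proves (6).

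For (7), define $\Delta_j$ and choose the slots in the same way, with $b_j+v_j$ in place of $b_j$. A chosen clean slot now has $|c_{rj}(v)|\ge\Delta_j$. By Lemma 1 and Hall's theorem, we can give each $j\in J$ exactly $\lfloor q/3\rfloor\ge d/12$ of its chosen clean slots, with all buckets distinct. Let $P$ be the set of these slots, and take $u$ proportional to $(\Delta_j)_{j\in J}$. ∎

**Lemma 3.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta/2$, for all $|J|=2k$ and all $2k$-sparse $e$,*

$$2\sqrt{3/q}\,\|\psi_J(G-I)e\|_2\le\rho\|e\|_2,\qquad 2\sqrt{3/q}\,\|\psi_J\nu\|_2\le\rho\sigma.$$

*On the same event, $e^TGe\le2\|e\|_2^2$, $\hat\sigma^2\le2\sigma^2$, and $V$ obeys the bound in Theorem 1.*

*Proof.* A Chernoff bound and a union bound over slots show that every bucket holds at most $C(p/\omega+\ell)$ indices. Condition on the bucket assignment.

We use Corollary 3.12 of Bandeira & van Handel (2016). If a symmetric $N\times N$ matrix has independent, symmetrically distributed entries bounded by $1$, with total variance at most $\varsigma^2$ in each row, then its norm exceeds $3\varsigma+x$ with probability at most $Ne^{-cx^2}$. Applied to the symmetric dilation of $\psi$, this gives

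$$\|\psi\|_{\rm op}^2\le C(p/\omega+\ell). \tag{8}$$

These two bounds fail with probability at most $\delta/4$.

Now condition on $\psi$. For fixed $a$ and $e$, both $a^T(G-I)e$ and $a^T\nu$ are averages of $n$ independent centered products of Gaussians. By Bernstein's inequality, for $x\le n$,

$$|a^T(G-I)e|\le C\|a\|_2\|e\|_2\sqrt{x/n},\qquad |a^T\nu|\le C\|a\|_2\,\sigma\sqrt{x/n},$$

except with probability $4e^{-x}$.

Let $a=\psi_J^Tu$, with $u$ in a $1/4$-net of the unit sphere of dimension at most $2kd$. Let $e$ range over a $1/4$-net of the unit sphere on each support of size $2k$. There are at most $p^{4k}9^{2kd+2k}\le e^{Ck\ell}$ combinations. Since $\rho\le1/4$ forces $n\ge Ck\ell$, we may take $x=Ck\ell$. Passing from nets to spheres costs a factor of $2$, and (8) gives the two displayed claims.

The same argument with $2k$-sparse $a$ bounds $e^TGe$, and a chi-squared tail bounds $\hat\sigma^2$. Finally, every entry of $X_i$ and $\psi X_i$ is Gaussian with variance at most $C(p/\omega+\ell)$, so a union bound controls $V$. ∎

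The next lemma uses no randomness in the data. Its separation of large and small entries is in the spirit of the Kahn–Szemerédi argument (Friedman et al., 1989).

**Lemma 4.** *Let $d\ge\ell$ and $\omega\ge k$, and let $\mathcal V$ be a fixed set of at most $(5p)^{2k}+1$ vectors. With probability at least $1-\delta/2$, every $v\in\mathcal V$ satisfies*

$$\|v\|_\psi\le C\sqrt{\frac k\omega}\,\|v\|_2+\frac{C\sqrt k\,\ell}d\,\|v\|_{(2k)}.$$

*Proof.* **Sparse vectors.** For disjoint nonempty $J,T\subseteq[p]$, count the slots $(r,i)$ with $i\in T$ whose bucket contains an index of $J$. Given the hash values of $J$, this count $N$ is a sum of independent indicators with mean at most $d|J||T|/\omega$. We have $\mathbb P(N\ge2\mathbb EN+x)\le e^{-x}$. Hence, with probability at least $1-\delta/4$, all these counts are at most

$$2d|J||T|/\omega+3(|J|+|T|)\ell. \tag{9}$$

Fix any admissible $P$. For $i\ne j$, let $K_{ji}$ be the number of $r$ with $(r,j)\in P$ and $h_r(i)=h_r(j)$. Put $K_{jj}=0$. The buckets of $P$ are distinct, so each slot $(r,i)$ is counted for at most one $j$. Thus (9) bounds $\sum_{J\times T}K_{ji}$ for disjoint $J,T$.

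Four times (9) bounds this sum for arbitrary $J,T$. To see this, average over the disjoint pairs $(J\cap R,\,T\setminus R)$, with $R$ a uniformly random subset of $[p]$. Integrating over the level sets of $u$ and $|v|$ now gives

$$\sum_{(r,j)\in P}u_j|c_{rj}(v)|\le\sum_{j,i}u_jK_{ji}|v_i|\le C\Big(\frac d\omega\|u\|_1\|v\|_1+\ell\|u\|_1\|v\|_\infty+\ell\|u\|_\infty\|v\|_1\Big).$$

Consequently, every $4k$-sparse $v$ satisfies

$$\|v\|_\psi\le C\big(k/\omega+\sqrt k\,\ell/d\big)\|v\|_2. \tag{10}$$

**Small entries.** Fix $v\in\mathcal V$ and $|J|=2k$. Write $v=v'+v''$, where $v'$ keeps the entries in $J$ and the $2k$ largest entries. Then $v'$ is $4k$-sparse, and

$$\|v'\|_2\le\sqrt2\|v\|_{(2k)},\qquad\|v''\|_\infty\le\|v\|_{(2k)}/\sqrt{2k}.$$

Condition on the hash values of $J$. Since $v''$ vanishes on $J$, for every $P$ and every $u$ supported on $J$,

$$\sum_{(r,j)\in P}u_j|c_{rj}(v'')|\le Z:=\max_a\,\langle a,\psi v''\rangle.$$

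Here $a$ ranges over vectors supported on the buckets of $J$ with $\|a\|_\infty\le1$ and $\|a\|_2\le\sqrt d$. By Cauchy–Schwarz, $\mathbb EZ\le d\sqrt{2k/\omega}\,\|v\|_2$.

Each $\langle a,\psi v''\rangle$ is a sum of the independent centered terms $s_r(i)v''_ia_{r,h_r(i)}$, over $r\in[d]$ and $i\notin J$. These terms are bounded by $B=\|v''\|_\infty$, and their total variance is at most $\varsigma^2=d\|v\|_2^2/\omega$. For a supremum of such sums, Talagrand's inequality (Klein & Rio, 2005) gives

$$Z\le C(\mathbb EZ+\varsigma\sqrt x+Bx)$$

with probability at least $1-e^{-x}$. Take $x=Ck\ell$ and use $\ell\le d$. With probability at least $1-\delta/4$, for all $v\in\mathcal V$ and all $J$,

$$Z\le Cd\sqrt{k/\omega}\,\|v\|_2+C\sqrt k\,\ell\,\|v\|_{(2k)}.$$

Every admissible $u$ is supported on some $J$. Combining this bound with (10) for $v'$ proves the lemma. ∎

**Lemma 5.** *Suppose $e^TGe\le L\|e\|_2^2$ for all $2k$-sparse $e$, and put $Y_t=\sqrt k(\|M_t\|_\infty+\|\psi M_t\|_\infty)$. Then*

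$$\mathbb EY_t^2\le C\alpha\eta V\,(L\,\mathbb ED_t+\hat\sigma^2).$$

*Proof.* For full gradients, $M_t=0$. For SGD, recall that martingale differences $\xi_s$ in $\mathbb R^N$, $N\ge3$, satisfy

$$\mathbb E\Big\|\sum_s\xi_s\Big\|_\infty^2\le C\log N\sum_s\mathbb E\|\xi_s\|_\infty^2.$$

This follows from the 2-smoothness of the $\ell_{2\log N}$ norm (Pinelis, 1994). Apply it to $(M_t,\psi M_t)\in\mathbb R^{p+m}$, with $X$, $w$ and $\psi$ fixed.

The residual sampled at step $s$ has conditional second moment $\|w-Xe_s\|_2^2/n\le2\hat\sigma^2+2L\|e_s\|_2^2$. Centering costs a factor of at most $4$. Hence

$$\mathbb EY_t^2\le C\eta^2V\sum_{s<t}\gamma^{2(t-1-s)}\big(\hat\sigma^2+L\,\mathbb E\|e_s\|_2^2\big).$$

Now use $\gamma^2\le\gamma$ and $\eta^2/\lambda=\alpha\eta$. ∎

We will also use three elementary facts. First, $\beta^t$ is at least as close to $Q(\mathcal S^t)$ as $\beta^*$ is. Expanding the squares, as in the usual analysis of hard thresholding, gives

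$$\|e_t\|_2^2\le2\langle e_t,Q(\mathcal S^t)-\beta^*\rangle\le2\|e_t\|_2\,\|Q(\mathcal S^t)-\beta^*\|_{(2k)}. \tag{11}$$

Second, the weights in $\bar e_t$ sum to at most $1$. If a seminorm is at most $\theta$ on $2k$-sparse unit vectors, it is therefore at most $\theta\sqrt{D_t}$ at $\bar e_t$.

Third, if $x_0=0$ and $a,b\ge0$, summing geometric series shows that

$$x_{t+1}\le(1-\lambda/2)x_t+\lambda(a\gamma^t+b)\ \text{ for all }t\quad\Longrightarrow\quad x_t\le2a(1-\lambda/2)^t+2b. \tag{12}$$

**Proof of Theorem 1.** Work on the events of Lemmas 1 and 3. Here $\lambda=\eta$, $\alpha=1$ and $A=G-I$. Apply (6) to the decomposition (2), and use (11) and Lemma 3. Since $\|\psi_JM_t\|_2\le\sqrt{2kd}\,\|\psi M_t\|_\infty$, we obtain

$$\|e_t\|_2\le2\gamma^t\|\beta^*\|_2+\rho\sqrt{D_t}+\rho\sigma+7Y_t. \tag{13}$$

For full gradients and $\gamma=0$, we have $Y_{t+1}=0$ and $D_{t+1}=\|e_t\|_2^2$. This proves (4).

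In general, square (13) and apply Lemma 5 with $L=2$. Since $4\rho^2\le1/4$ and $\eta V\le c$,

$$\mathbb E\|e_t\|_2^2\le16\gamma^t\|\beta^*\|_2^2+\tfrac12\mathbb ED_t+C(\rho^2+\eta V)\sigma^2. \tag{14}$$

Insert this into $D_{t+1}=\gamma D_t+\lambda\|e_t\|_2^2$ and apply (12) to $\mathbb ED_t$. Substituting the result back into (14) proves (3). ∎

**Proof of Theorem 2.** Here $\lambda=\eta\mu$ and $A=G/\mu-I$. Note that $L,\Lambda\ge\mu$. For a $2k$-sparse unit vector $e$, we have $\|Ge\|_2^2\le\Lambda L$, and Cauchy–Schwarz gives $\|Ge\|_{(2k)}\le L$. Therefore

$$\|Ae\|_2\le2\sqrt{\kappa\Lambda/\mu},\qquad\|Ae\|_{(2k)}\le2\kappa.$$

Take a $1/2$-net of the unit sphere on each support of size $2k$. Apply Lemma 4 to $\nu$ and to the images of the net points under $A$. A seminorm on a sphere is at most twice its maximum on such a net. The hypotheses on $d$ and $\omega$ thus give

$$\|Ae\|_\psi\le\tfrac1{16}\|e\|_2\ \text{ for all $2k$-sparse }e,\qquad\|\nu\|_\psi\le C\sqrt{k/\omega}\,\|\nu\|_2+\|\nu\|_{(2k)}.$$

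Work on this event and that of Lemma 1, which applies because $d\ge\ell$ and $\omega\ge Ck$.

Put $\zeta_t=\|Q(\mathcal S^t)-\beta^*+A\bar e_t\|_{(2k)}$. The definitions give $\|M_t\|_{(2k)}+\|M_t\|_\psi\le CY_t$. Hence, by (2) and (7),

$$\zeta_t\le\gamma^t\|\beta^*\|_2+\tfrac1{16}\sqrt{D_t}+C\sqrt F+CY_t.$$

Lemma 5 and $\eta\kappa V\le c$ then imply

$$2\,\mathbb E\zeta_t^2\le\tfrac1{16}\mathbb ED_t+8\gamma^t\|\beta^*\|_2^2+CF. \tag{15}$$

Now let $W_t=\bar e_t^{\,T}A\bar e_t$. The first inequality in (11) yields

$$2\langle e_t,A\bar e_t\rangle\le-\|e_t\|_2^2+2\|e_t\|_2\zeta_t\le-\tfrac12\|e_t\|_2^2+2\zeta_t^2.$$

We have $\bar e_{t+1}=\gamma\bar e_t+\lambda e_t$ and $\lambda\,e_t^TAe_t\le\eta L\|e_t\|_2^2$. We may assume $\lambda\le\eta L\le1/8$. Expanding $W_{t+1}$ gives

$$W_{t+1}\le\gamma^2W_t-\tfrac\lambda4\|e_t\|_2^2+2\lambda\zeta_t^2. \tag{16}$$

If $\bar e_t$ lies in the cone of (5), then $W_t\ge0$. Otherwise $W_t\ge-\|\bar e_t\|_2^2\ge-\|\bar e_t\|_1^2/(64k)$. Since $\|\bar e_t\|_1^2\le2kD_t$, in both cases $W_t\ge-D_t/32$.

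The potential $\Phi_t=W_t+D_t/4$ therefore satisfies $\Phi_t\ge7D_t/32$. By (16),

$$\Phi_{t+1}\le\gamma\Phi_t-\gamma\lambda W_t+2\lambda\zeta_t^2\le\gamma\Phi_t+\tfrac\lambda{32}D_t+2\lambda\zeta_t^2.$$

Using (15) and $\frac3{32}D_t\le\frac12\Phi_t$, we conclude that

$$\mathbb E\Phi_{t+1}\le(1-\lambda/2)\,\mathbb E\Phi_t+\lambda\big(8\gamma^t\|\beta^*\|_2^2+CF\big).$$

Since $\Phi_0=0$, (12) finishes the proof. ∎

**Proof of Theorem 3(a).** We adapt the Gaussian-channel argument of Price & Woodruff (2011). Draw $\beta^*$ uniformly from the vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. By averaging, fix $\psi$ and the estimator's randomness so that the success probability remains at least $1/2$.

Let the rows of $U$ be an orthonormal basis of the row space of $\psi$. Then $\mathbb E\|U\beta^*\|_2^2\le m/p$, so the event $\|U\beta^*\|_2^2\le4m/p$ has probability at least $3/4$. Condition the prior on this event. The success probability is still at least $1/4$.

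Put $\tau^2=1+\sigma^2$ and $u=U\beta^*/\tau$, so that $\|u\|_2^2\le1/2$. The vector $y\sim\mathcal N(0,\tau^2I)$ is independent of $\beta^*$. Given both,

$$UX^Ty/\|y\|_2\sim\mathcal N\big(\|y\|_2\,u/\tau,\ I-uu^T\big).$$

The Kullback–Leibler divergence of this law from $\mathcal N(0,I)$ is

$$\tfrac12\Big(\frac{\|y\|_2^2}{\tau^2}\|u\|_2^2-\|u\|_2^2-\log(1-\|u\|_2^2)\Big)\le\tfrac12\Big(\frac{\|y\|_2^2}{\tau^2}+1\Big)\|u\|_2^2.$$

Hence the mutual information between $\beta^*$ and $(y,\psi g(0))$ is at most $4nm/(p\tau^2)$.

Two points of the prior in one ball of radius $1/2$ have inner product at least $1/2$, so their supports share at least $k/2$ indices. Each such ball therefore has conditional prior mass at most $\pi=\frac43\,2^k(k/p)^{k/2}$. Fano's inequality gives

$$\tfrac14\log(1/\pi)\le4nm/(p\tau^2)+\log2.$$

For $p\ge Ck$, this is the claim. ∎

**Proof of Theorem 3(b).** Given $w$, the entries of $\nu$ are $\mathcal N(0,\hat\sigma^2/n)$. With probability at least $1-\delta$, we therefore have $\hat\sigma\ge\sigma/2$ and $\|\nu\|_{(2k)}\le C\hat\sigma\sqrt{k\ell/n}$, and every bucket holds at most $C(p/\omega+\ell)$ indices.

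To each nonempty bucket associate the signed sum of the columns of $X$ that it contains. Within one row of the sketch, these are independent nondegenerate Gaussian vectors in $\mathbb R^n$. Almost surely, any $n$ of them span $\mathbb R^n$.

If the iterates are unbounded, there is nothing to prove. Otherwise put $\tilde e_t=t^{-1}\sum_{s<t}e_s$. With $\gamma=1$,

$$\frac{\mathcal S^t}{\eta t}=\psi\Big(\nu-G\tilde e_t+\frac{M_t}{\eta t}\Big).$$

On the event that the iterates are bounded, $M_t/t\to0$ almost surely. This follows by stopping when $\|\beta^t\|_2$ first exceeds a given integer and applying Azuma's inequality.

Let $\tilde e$ be a limit point of $\tilde e_t$. The map $Q$ is continuous and positively homogeneous, and $\|Q(\mathcal S^t)\|_\infty=\|\beta^t\|_\infty$ is bounded. Hence

$$Q\big(\psi X^T(w-X\tilde e)\big)=0.$$

Since $d$ is odd, every index lies in a zero bucket of this table. Some row accounts for at least $p/d$ indices, so by the load bound it has at least $n$ nonempty zero buckets. Their associated vectors span $\mathbb R^n$ and are orthogonal to $w-X\tilde e$. Thus $w=X\tilde e$, and

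$$\hat\sigma^2=\langle\nu,\tilde e\rangle\le\|\nu\|_{(2k)}\limsup_{t}\|e_t\|_2.$$

The bounds on $\hat\sigma$ and $\|\nu\|_{(2k)}$ finish the proof. ∎

### 8.1 On the Hashing Assumption

The assumption behind (1) requires every table in $\mathbb R^m$ to be the sketch of a vector within $\varepsilon_1$ of a $k$-sparse vector. For $m>k$, no finite $\varepsilon_1$ has this property. The sketches of $k$-sparse vectors form a finite union of proper subspaces. Multiples of a table outside this union move arbitrarily far from it, while the assumption bounds that distance by $\|\psi\|_{\rm op}\,\varepsilon_1$.

Identity (2) and Lemma 2 take the place of the assumption. They bound the decoding error in terms of the recent estimation errors and the noise, so it shrinks as the algorithm converges.
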